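\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ev}{\mathbf{E}}
\newcommand{\Mv}{\mathbf{M}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Gt}{\tilde{\Gamma}(S\cup U)}
\allowdisplaybreaks

\begin{document}

\title{Information Leakage in Index Coding Without Confusion Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zero-error index coding with independent uniform messages is considered, where an adversary makes one guess at a sensitive subset of the messages.
We give short, self-contained proofs of both theorems of Liu et al.\ (arXiv:2205.10827) on this problem.
Their rank formula for the least leakage of a deterministic scalar linear code follows from an inclusion of kernels.
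Their lower bound for arbitrary stochastic codes follows from one counting inequality, which greedily turns a code with small leakage into a short code serving an extra receiver.
Confusion graphs, their symmetry, and fractional colorings are not needed.
The argument also shows that deterministic codes come within an additive $O(\log t)$ of the least leakage at message length $t$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In index coding \cite{birk,baryossef}, one broadcast must satisfy several receivers, each of which already holds some of the messages.
An eavesdropper may use the broadcast to guess the messages, and its gain in success probability is a standard measure of leakage \cite{smith,issa}.
Liu, Ong, Yeoh, Sadeghi, Kliewer, and Johnson \cite{source} studied this measure for zero-error codes and independent uniform messages, of which only some are sensitive.
The others can act as masks.
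For instance, a receiver that wants a sensitive bit $X_1$ and holds a non-sensitive bit $X_3$ can be sent $X_1\oplus X_3$, which by itself reveals nothing about $X_1$.

There are two theorems in \cite{source}.
The first gives the least leakage of a deterministic scalar linear code as a difference of ranks, minimized over fitting matrices.
Its proof uses a result of \cite{baryossef} and the Frobenius rank inequality.
The second bounds the optimal leakage rate from below in terms of the broadcast rate of an instance with one extra receiver.
Like its predecessor in \cite{itw}, it is proved with confusion graphs \cite{alon}.
The leakage is first bounded through an independence number, and three further facts are then quoted: confusion graphs are vertex-transitive; a vertex-transitive graph has fractional chromatic number $|V|/\alpha$ \cite{scheinerman}; and the fractional chromatic numbers of the confusion graphs determine the broadcast rate \cite{arbabjolfaei}.
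The journal version \cite{journal} goes on to characterize the optimal leakage rate through such an instance.
It uses confusion graphs in both directions, and its scheme is a randomized map based on their symmetry.\footnote{Our account of \cite{journal} rests on its abstract. The step-by-step comparisons below are with \cite{source}.}

We prove both theorems in full generality without any of these tools.
The main observation is that the counting step of \cite{source} can be carried out inside \emph{every} set of message tuples.
It can therefore be applied repeatedly to the tuples that have no codeword yet, and this builds the required code directly.
The repetition is the classical greedy covering procedure \cite{johnson,stein,lovasz}.

Section~\ref{sec:model} fixes the model.
Section~\ref{sec:linear} proves the theorem on linear codes.
Section~\ref{sec:converse} proves the general lower bound and matches it asymptotically with deterministic codes.

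\section{Problem Formulation}\label{sec:model}

\subsection{System Model and Preliminaries}

We use the model of \cite{source}.
The messages $X_1,\dots,X_n$ are independent and uniform on $\Fb_q^t$.
For $J\subseteq[n]$, write $X_J=(X_j,j\in J)$ and let $\Xc_J$ be its alphabet, a single point if $J=\emptyset$.
An instance $\Gamma$ specifies disjoint sets $W_i,A_i\subseteq[n]$ for each receiver $i\in[m]$, who wants $X_{W_i}$ and knows $X_{A_i}$.
A code with message length $t$ and $M$ codewords consists of
\begin{itemize}
\item a possibly stochastic encoder $P_{Y|X_{[n]}}$, whose output $Y$ lies in a set of size $M$, and
\item deterministic decoders $g_i$, $i\in[m]$.
\end{itemize}
It is \emph{valid} if $g_i(Y,X_{A_i})=X_{W_i}$ with probability one for all $i$.

Let $M_t(\Gamma)$ be the least number of codewords of a valid code.
A deterministic code attains it, because we may fix one possible codeword for each message tuple.
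The \emph{broadcast rate} is
\begin{align}
\beta(\Gamma)=\lim_{t\to\infty}t^{-1}\log_q M_t(\Gamma),\label{eq:beta}
\end{align}
where the limit exists because $M_{t+t'}\le M_tM_{t'}$.
For $J\subseteq[n]$, the subproblem $\Gamma(J)$ has messages $X_J$, and its receiver $i$ wants $X_{W_i\cap J}$ and knows $X_{A_i\cap J}$.

\subsection{Information Leakage Metric}

Fix any partition $[n]=K\cup S\cup U$ into possibly empty parts of sizes $k,s,u$.
The adversary knows $X_K$, sees $Y$, and makes one guess at the sensitive messages $X_S$.
The messages $X_U$ are non-sensitive.
Without $Y$, a guess succeeds with probability $q^{-ts}$.
With $Y$, the best guess succeeds with probability
\begin{align}
\mathrm{P_s}=\sum_{x_K,y}\max_{x_S}P_{X_K,Y,X_S}(x_K,y,x_S).\label{eq:ps}
\end{align}
The \emph{leakage} of the code is
\begin{align}
L=\log_q\bigl(q^{ts}\,\mathrm{P_s}\bigr)\ge0,\label{eq:leak}
\end{align}
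and its leakage rate is $L/t$.
Let $L_t^*$ be the infimum of $L$ over valid codes with message length $t$.
The optimal leakage rate is $\Lc^*(\Gamma)=\liminf_{t\to\infty}L_t^*/t$.
Corollary~\ref{cor:tight} will show that this is a limit, so the definition agrees with \cite{source}.

\section{Deterministic Linear Index Codes}\label{sec:linear}

In this section $t=1$ and $Y=\Ev\Xv$, where $\Xv\in\Fb_q^n$ is the message vector and $\Ev$ is a matrix over $\Fb_q$.
We write $r(\cdot)$ for rank and $\Ev_J$ for the submatrix with columns indexed by $J$.

Replacing a receiver by one copy for each message it wants does not change which encoders are valid, so we assume $W_i=\{w_i\}$.
An $m\times n$ matrix $\Mv$ is a \emph{fitting matrix} \cite{baryossef} if, for each $i$, row $i$ has a $1$ in position $w_i$ and vanishes outside $\{w_i\}\cup A_i$.
The following is \cite[Theorem~1]{source}.

\begin{theorem}\label{thm:linear}
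For every instance, the least leakage rate of a valid deterministic scalar linear code is
\begin{align*}
\min_{\Mv}\bigl(r(\Mv_{S\cup U})-r(\Mv_U)\bigr),
\end{align*}
where $\Mv$ ranges over the fitting matrices.
\end{theorem}

\begin{IEEEproof}
For any encoding matrix $\Ev$, put
\begin{align*}
N(\Ev)&=\{v\in\ker\Ev: v_K=0\},\\
D(\Ev)&=\{v_S: v\in N(\Ev)\}.
\end{align*}
Given $(X_K,Y)$, the vector $\Xv$ is uniform on a coset of $N(\Ev)$, so $X_S$ is uniform on a coset of $D(\Ev)$.
Thus $\mathrm{P_s}=1/|D(\Ev)|$.
The space $N(\Ev)$ has dimension $s+u-r(\Ev_{S\cup U})$, and its projection onto $D(\Ev)$ has a kernel of dimension $u-r(\Ev_U)$.
Hence
\begin{align}
L=s-\dim D(\Ev)=r(\Ev_{S\cup U})-r(\Ev_U).\label{eq:linear}
\end{align}
Every fitting matrix gives a valid code, since receiver $i$ can cancel its side information from the $i$th entry of $\Mv\Xv$.
This proves achievability.

For the converse, let $\Ev$ be valid.
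If $v\in\ker\Ev$ and $v_{A_i}=0$, then receiver $i$ cannot distinguish $v$ from $0$, so $v_{w_i}=0$.
On $\ker\Ev$, therefore, $v_{w_i}$ is a linear function of $v_{A_i}$, say
\begin{align*}
v_{w_i}-\sum_{j\in A_i}c_{ij}v_j=0\qquad\text{for all }v\in\ker\Ev.
\end{align*}
These $m$ equations are the rows of a fitting matrix $\Mv$ with $\ker\Ev\subseteq\ker\Mv$.
Then $D(\Ev)\subseteq D(\Mv)$, and by \eqref{eq:linear}, $\Mv$ leaks no more than $\Ev$.
\end{IEEEproof}

\begin{remark}
Describing an eavesdropper's uncertainty by a coset is standard; see \cite{ozarow} and, for index coding, \cite{dau}.
The construction of $\Mv$ is the argument of \cite{baryossef} in kernel form.
The saving over \cite{source} comes from the middle expression in \eqref{eq:linear}.
It avoids summing over codewords, and its evident monotonicity removes the need for the Frobenius inequality.
Since $X_S$ is conditionally uniform, it also equals $I(X_S;Y|X_K)$ in base $q$, which gives \cite[Remark~3]{source}.
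\end{remark}

\begin{example}\label{ex:one}
Take the instance of \cite[Example~2]{source}, with $q=2$, $n=4$, $K=\emptyset$, $S=\{1,2\}$, $U=\{3,4\}$, and
\begin{align*}
W_1=\{1\},\ A_1=\{2,3\},\ W_2=\{2\},\ A_2=\{1,4\}.
\end{align*}
The code $Y=X_1\oplus X_2$ has $D(\Ev)=\{00,11\}$ and $L=1$.
The code $Y'=(X_1\oplus X_3,X_2\oplus X_4)$ has $D(\Ev)=\Fb_2^2$ and $L=0$.
\end{example}

\section{The General Lower Bound on $\Lc^*$}\label{sec:converse}

Let $\tilde\Gamma$ be $\Gamma$ together with an extra receiver that knows $X_{K\cup S}$ and wants $X_U$.
Inequality \eqref{eq:main} below is \cite[Theorem~2]{source}.

\begin{theorem}\label{thm:converse}
If an instance $\Gamma$ has a valid, possibly stochastic code with message length $t$ and leakage $L$, then
\begin{align}
M_t(\Gt)\le(1+tn\ln q)\,q^{L+tu}.\label{eq:finite}
\end{align}
Consequently, for every $\Gamma$,
\begin{align}
\Lc^*(\Gamma)\ge\beta(\Gt)-u.\label{eq:main}
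\end{align}
\end{theorem}

\begin{IEEEproof}
Write $a$ for a value of $X_S$, $b$ for a value of $X_U$, and $z=(x_K,y)$ for the adversary's observation.
Given $(a,b)$, the observation has distribution
\begin{align*}
p(z|a,b)=q^{-tk}P_{Y|X_{[n]}}(y|x_K,a,b).
\end{align*}
Each pair $(a,b)$ has probability $q^{-t(s+u)}$, so \eqref{eq:ps} and \eqref{eq:leak} give
\begin{align}
B\doteq\sum_z\max_a\sum_b p(z|a,b)=q^{L+tu}\ge1.\label{eq:B}
\end{align}

Call a set of pairs a \emph{class} with label $z$ if its members satisfy $p(z|a,b)>0$ and have distinct first components $a$.
Every receiver of $\Gt$ can decode once it is told a labeled class containing the true pair.
Indeed, the label supplies $x_K$ and a possible codeword $y$ for $(x_K,a,b)$, so receiver $i\in[m]$ can run its original decoder $g_i$.
The extra receiver knows $a$, which determines $b$ within the class.
It therefore suffices to partition $\Xc_S\times\Xc_U$ into few labeled classes, fixed in advance, and to broadcast the index of the class.

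We claim that every nonempty set $R$ of pairs contains a class of size at least $|R|/B$.
Let
\begin{align*}
R_z=\{a: p(z|a,b)>0\text{ for some }b\text{ with }(a,b)\in R\}.
\end{align*}
Choosing one such $b$ for each $a\in R_z$ gives a class of size $|R_z|$ inside $R$.
The claim follows from
\begin{align}
|R|&\overset{(\mathrm{i})}{=}\sum_z\sum_{(a,b)\in R}p(z|a,b)\nonumber\\
&\le\sum_z\sum_{a\in R_z}\sum_b p(z|a,b)
\overset{(\mathrm{ii})}{\le}B\max_z|R_z|,\label{eq:key}
\end{align}
where (i) holds because each $p(\cdot|a,b)$ sums to one, and (ii) follows from the definition of $B$.

Now start with all pairs and repeatedly remove a largest class from those that remain.
After $j$ removals, at most $q^{tn}(1-1/B)^j\le q^{tn}e^{-j/B}$ pairs remain, and this is less than one when $j>Btn\ln q$.
So we obtain a partition into at most $1+Btn\ln q\le(1+tn\ln q)B$ classes, which proves \eqref{eq:finite}.
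For \eqref{eq:main}, take logarithms and the infimum over codes, divide by $t$, and let $t\to\infty$.
\end{IEEEproof}

\begin{remark}
The extra receiver and the choice of one $b$ for each $a$ are from \cite{source}, whose counting step amounts to \eqref{eq:key} for $R=\Xc_S\times\Xc_U$.
That case yields only one large class.
The proof in \cite{source} then needs symmetry to pass to a fractional coloring, and a separate theorem to pass from fractional colorings to codes.
The usual proof of that theorem already contains a covering argument like our last paragraph \cite{lovasz}.
With $R$ arbitrary, the covering argument applies at once and the intermediate steps disappear.
\end{remark}

Identity \eqref{eq:B} also shows that the bound is tight.
The resulting formula for $\Lc^*$ should be credited to \cite{journal}, and for $U=\emptyset$ to \cite{itw}.
As in \cite{itw}, we encode the messages known to the adversary separately.

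\begin{corollary}\label{cor:tight}
For every $\Gamma$ and $t$, put $\ell_t=\log_qM_t(\Gt)-tu$. Then
\begin{align}
\ell_t-\log_q(1+tn\ln q)\le L_t^*\le\ell_t,\label{eq:both}
\end{align}
and some valid deterministic code has leakage at most $\ell_t$.
In particular, $L_t^*/t$ converges to $\beta(\Gt)-u$.
\end{corollary}

\begin{IEEEproof}
The lower bound is \eqref{eq:finite}.
For the upper bound, let $h$ be a valid deterministic encoder for $\Gt$ with $M=M_t(\Gt)$ codewords.
Then $Y=(X_K,h(X_S,X_U))$ is valid for $\Gamma$, and the observation $z$ takes at most $q^{tk}M$ values.
Because the extra receiver can decode, each $z$ and $a$ admit at most one $b$ with $p(z|a,b)>0$.
Hence $\sum_bp(z|a,b)\le q^{-tk}$, and \eqref{eq:B} gives $q^{L+tu}\le M$.
\end{IEEEproof}

\begin{example}
Return to Example~\ref{ex:one}.
The code $Y=X_1\oplus X_2$ has $B=8$.
Each codeword arises from two values of $a$, each combined with all four values of $b$.
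Removing two pairs with the same codeword and the same $b$ at each step gives eight classes, namely the code $(X_1\oplus X_2,X_3,X_4)$ for $\Gt$.
The code $Y'$ has $B=4$.
The preimage of each of its codewords is already a class, and the procedure returns $Y'$ itself.
\end{example}

\begin{remark}
No symmetry was used.
For $K=\emptyset$, the proof of \eqref{eq:both} applies unchanged when the original receivers know and want arbitrary functions of the messages.
(For related results on general confusion graphs with a wholly sensitive source, obtained through linear programming, see \cite{zeroerror}.)
Here the independence number alone does not suffice.
Let $n=s=1$, and let one receiver know the first symbol of $X_1$ and want $X_1$ only when that symbol is zero.
Then $M_t=q^{t-1}$, so \eqref{eq:both} gives leakage rate $1$.
Yet the values with a nonzero first symbol form an independent set of the confusion graph.
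Thus $|V|/\alpha\le2$, which gives only the trivial bound $0$ on the rate.
\end{remark}

\end{document}
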